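# Recovering the moments of IID random variables from two Rényi entropies of their normalized sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a distribution can be recovered from the Rényi entropies of its normalized IID sums. We work with standardized laws that have all moments and an integrable power of the characteristic function. In this class, the asymptotic expansions of the entropies at a set of orders in $(0,\infty)$ determine all moments up to reflection if and only if the set contains two orders different from $1$. If one of the two orders exceeds $1$, the competing law needs no assumptions. For each non-Gaussian law in the class we find an exact rate of convergence, common to all orders with at most one exception. The exception can be extreme: for the inverse Gaussian law, the entropy of order $1/3$ equals its Gaussian limit for every number of summands.

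**Index Terms:** Rényi entropy, Shannon entropy, Tsallis entropy, central limit theorem, inverse problem.

**MSC Classification:** Primary 94A17; Secondary 60F05, 62E10.

## I. Introduction

For a random variable $X$ with density $f$, the Shannon entropy is $H(X)=-\int f\log f$. Let $X_1,X_2,\dots$ be independent copies of $X$, and put
$$S_n(X)=\frac{X_1+\dots+X_n}{\sqrt n}.$$
We write $G$ for a standard Gaussian variable and $g$ for its density.

When $\mathbb EX=0$ and $\mathbb EX^2=1$, Barron [1] proved that $H(S_n)\to H(G)$ as soon as one term is finite. The rate $O(1/n)$ was obtained under Poincaré inequalities in [2], [3]. Bobkov, Chistyakov and Götze [4] gave an expansion in powers of $1/n$ under moment conditions.

The Rényi and Tsallis entropies of order $\alpha\in(0,\infty)$, $\alpha\ne1$, are
$$R_\alpha(X)=\frac1{1-\alpha}\log\int f^\alpha,\qquad T_\alpha(X)=\frac{1-e^{(1-\alpha)R_\alpha(X)}}{\alpha-1},$$
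and $R_1=T_1=H$. Let $\mathcal C$ be the class of random variables with mean $0$ and variance $1$ such that

1) all moments are finite;
2) some power of the modulus of the characteristic function is integrable.

Condition 2) makes the density of $S_n$ exist and be bounded for large $n$. For $X\in\mathcal C$, Cui, Sun and Ding [5] proved that $R_\alpha(S_n)\to R_\alpha(G)$ for every $\alpha>0$, with polynomial bounds on the error. For $\alpha>1$, Bobkov and Marsiglietti [6] characterized convergence and obtained an expansion in powers of $1/n$. Further sufficient conditions for $\alpha<1$ are in [7].

These results pass from the law to the entropies. We ask the reverse question: *which orders $\alpha$ must be observed for the sequences $R_\alpha(S_n(X))$ to identify $X$?* Translations and reflection cannot be detected, so we look for an answer up to these.

Put
$$D_\alpha(n)=R_\alpha(S_n(X))-R_\alpha(S_n(Y)),$$
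with $|D_\alpha(n)|=\infty$ if an entropy is undefined or infinite. We say that $X$ and $Y$ *agree at order $\alpha$* if
$$\liminf_{n\to\infty}n^N|D_\alpha(n)|=0\quad\text{for every }N.$$
This holds, for example, if the two entropies coincide for infinitely many $n$. For $X,Y\in\mathcal C$ it is equivalent, by Lemma 1 below, to $D_\alpha(n)=O(n^{-N})$ for every $N$.

**Main Theorem.**

*(a) Let $X\in\mathcal C$, and let $0<\alpha<\beta<\infty$ both differ from $1$. Let $Y$ be a real random variable, arbitrary if $\beta>1$ and satisfying 1) and 2) if $\beta<1$. If $X$ and $Y$ agree at orders $\alpha$ and $\beta$, then $Y-\mathbb EY$ belongs to $\mathcal C$ and has the moments of $X$ or those of $-X$. If moreover the law of $X$ is determined by its moments, then $Y$ is distributed as $c+X$ or $c-X$ for a constant $c$.*

*(b) For every positive $\alpha\ne1$ there are $X,Y\in\mathcal C$ which agree at orders $1$ and $\alpha$, although $Y$ has neither the moments of $X$ nor those of $-X$.*

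*(c) For every non-Gaussian $X\in\mathcal C$ there is an integer $m\ge1$ such that, for each $\alpha>0$,*
$$R_\alpha(S_n(X))-R_\alpha(G)=c(\alpha)n^{-m}+O(n^{-m-1}),$$
*where $c(\alpha)$ vanishes for at most one $\alpha$.*

*(d) A standardized inverse Gaussian variable $X$ belongs to $\mathcal C$ and satisfies $R_{1/3}(S_n(X))=R_{1/3}(G)$ for every $n\ge1$.*

Since $T_\alpha$ is a smooth function of $R_\alpha$ with positive derivative, the same statements hold for Tsallis entropy.

Parts (a) and (b) together describe all sets of orders that determine the moments in $\mathcal C$. Shannon entropy alone detects whether $X$ is Gaussian [4], yet it cannot serve as one of the two orders in (a).

The exponent in (c) is given explicitly in Theorem 1. The bounds in [5] are $O(n^{-1/2})$ or weaker. Although described there as sharp, they are never attained in $\mathcal C$; for $\alpha\ge1$ this is already clear from [4], [6]. The leading term for $\alpha=1$ is in [4]. For $\alpha>1$, [6] computes the first coefficients and treats the case where the first nonzero higher cumulant has even index. Theorem 1 covers every pattern of vanishing cumulants and compares any two laws in $\mathcal C$.

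The closest inverse result we know is in spectral theory. Colin de Verdière and Guillemin [8] recover the Taylor series of a potential from two sequences of semiclassical invariants, provided its cubic term is nonzero. Our proof of (a) has the same triangular structure, but a monotonicity property in the order removes any need for a nondegeneracy assumption. Larsen [9] studies a related question for return probabilities of finitely supported walks on $\mathbb Z$.

## II. Comparison of the Rényi entropies of two normalized sums

For $\alpha\ne1$ put
$$\theta=\frac{1-\alpha}{\alpha},\qquad w=\frac1{1-\alpha},$$
so that $\theta w=1/\alpha$ and $\theta(w-1)=1$. For odd $k,l\ge3$ define
$$P_{kl}(w)=\sum_{\substack{3\le i\le\min(k,l)\\ i\text{ odd}}}\frac{1+w+\dots+w^{i-2}}{i!\,(k-i)!!\,(l-i)!!},$$
where $(2j)!!=2^jj!$.

Let $X,Y\in\mathcal C$ have cumulants $\kappa_r$ and $\kappa_r'$. With $\min\emptyset=\infty$, set
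$$p=\min\{r\text{ even}:\kappa_r\ne\kappa_r'\},$$
$$k=\min\{r\text{ odd}:\kappa_r\ne\kappa_r'\},\qquad l=\min\{r\text{ odd}:\kappa_r\ne-\kappa_r'\},$$
and define $m$ by $2m=\min(p-2,\ k+l-4)$. Then $m=\infty$ exactly when $Y$ has the moments of $X$ or those of $-X$.

**Theorem 1.** *Let $X,Y\in\mathcal C$. If $m=\infty$, they agree at every order. If $m<\infty$, then for every $\alpha>0$,*
$$D_\alpha(n)=c(\alpha)n^{-m}+O(n^{-m-1}).$$
*For $\alpha\ne1$,*
$$c(\alpha)=\theta^m\left\{\frac{\kappa_{2m+2}-\kappa'_{2m+2}}{(2m+2)!!}-\frac12(\kappa_k-\kappa_k')(\kappa_l+\kappa_l')P_{kl}(w)\right\},\tag{1}$$
*where the second term is omitted if $k+l>2m+4$. The function $c$ has at most one zero in $(0,\infty)\setminus\{1\}$.*

**Remark 1.**

1) Two orders control all the others at every precision. If $X,Y\in\mathcal C$ and $D_\alpha(n)=o(n^{-N})$ at two orders different from $1$, then $m>N$, so the same estimate holds at every order.

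2) If $X$ and $Y$ are both symmetric, the second term of (1) is absent. A single order $\alpha\ne1$ then determines the moments.

The proof uses two lemmas. Let $h_r$ be the Hermite polynomials, defined by $(-\partial_x)^rg=h_rg$. The Edgeworth series $u$ is the formal power series in $\varepsilon$ given by
$$g(1+u)=\exp\Big(\sum_{r\ge3}\frac{\kappa_r\varepsilon^{r-2}}{r!}(-\partial_x)^r\Big)g.\tag{2}$$
Its parts of degree one and two in the cumulants are
$$u_1=\sum_{r\ge3}\frac{\kappa_r\varepsilon^{r-2}}{r!}h_r,\qquad u_2=\frac12\sum_{a,b\ge3}\frac{\kappa_a\kappa_b\varepsilon^{a+b-4}}{a!\,b!}h_{a+b}.$$
Give $\kappa_r$ the *weight* $r-2$. The coefficient of $\varepsilon^i$ in $u$ is homogeneous of weight $i$, and is a polynomial in $x$ with the parity of $i$. Write $\langle F\rangle_\alpha=\int Fg^\alpha\big/\int g^\alpha$.

The first lemma is contained in [4] for $\alpha=1$ and in [6] for $\alpha>1$. We include a proof because, with all moments available, the same method handles every order.

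**Lemma 1.** *For $X\in\mathcal C$, $\alpha>0$ and $N\ge1$,*
$$R_\alpha(S_n)=R_\alpha(G)+\sum_{j=1}^Nb_j(\alpha)n^{-j}+O(n^{-N-1}).$$
*Here $b_j(\alpha)$ is the polynomial of weight $2j$ in the cumulants defined by*
$$\sum_{j\ge1}b_j(\alpha)\varepsilon^{2j}=\begin{cases}(1-\alpha)^{-1}\log\langle(1+u)^\alpha\rangle_\alpha,&\alpha\ne1,\\ -\langle(1+u)\log(1+u)\rangle_1,&\alpha=1.\end{cases}\tag{3}$$

*Proof.* Let $f_n$ be the density of $S_n$. Let $u^{[M]}$ be $u$ truncated after $\varepsilon^{M-2}$ and evaluated at $\varepsilon=n^{-1/2}$. Petrov's local limit theorem ([10, Ch. VII]; see also [6, Lemma 3.2]) states that, for $X\in\mathcal C$ and every integer $M\ge3$,
$$\sup_x\,(1+|x|)^M\,|f_n-g(1+u^{[M]})|=o(n^{-(M-2)/2}).$$
On $I_n=[-\log n,\log n]$ we have $u^{[M]}\to0$ uniformly. Hence $F_n=g(1+u^{[M]})\mathbf 1_{I_n}$ is nonnegative for large $n$. By Gaussian decay outside $I_n$,
$$|f_n-F_n|\le Cn^{-(M-2)/2}(1+|x|)^{-M}\quad\text{on }\mathbb R.$$

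Let $\chi(y)=y^\alpha$, or $\chi(y)=-y\log y$ if $\alpha=1$. On bounded subsets of $[0,\infty)$, $\chi$ is Hölder continuous with exponent $a=\min(\alpha,1/2)$. For $M>1/a$ this gives
$$\int\chi(f_n)-\int\chi(F_n)=O(n^{-a(M-2)/2}),$$
which is $O(n^{-N-1})$ when $M$ is large.

Now expand $\chi(F_n)$ on $I_n$ by Taylor's formula in $u^{[M]}$. Each resulting Gaussian integral can be extended to $\mathbb R$ with an error smaller than any power of $1/n$. Odd powers of $\varepsilon$ drop out by parity. For $\alpha=1$ we also use $\int gu\log g=0$, which holds because $u$ involves only $h_r$ with $r\ge3$. For $\alpha\ne1$ we finish by taking the logarithm. ∎

Call a monomial in $\kappa_3,\kappa_4,\dots$ *basic* if it is a single cumulant of even index or a product of two cumulants of odd index. Every monomial of even weight is a product of basic monomials.

**Lemma 2.** *For $\alpha\ne1$, the part of $b_j(\alpha)$ consisting of basic monomials is*
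$$\theta^j\Big\{\frac{\kappa_{2j+2}}{(2j+2)!!}-\frac12\sum_{\substack{a+b=2j+4\\a,b\ge3\text{ odd}}}P_{ab}(w)\kappa_a\kappa_b\Big\}.$$
*Each $P_{ab}$ is strictly increasing on $\mathbb R$.*

*Proof.* The bracket $\langle\cdot\rangle_\alpha$ is the expectation under $N(0,1/\alpha)$, and $\sum_rh_r(x)s^r/r!=e^{sx-s^2/2}$. Therefore
$$\sum_{a,b\ge0}\frac{\langle h_ah_b\rangle_\alpha}{a!\,b!}s^at^b=\exp\Big(\theta\,\frac{s^2+t^2}2+\theta w\,st\Big).\tag{4}$$
Taking $t=0$ shows that $\langle h_r\rangle_\alpha/r!$ equals $\theta^{r/2}/r!!$ for even $r$ and $0$ for odd $r$. The linear part of (3) is $\theta^{-1}\langle u_1\rangle_\alpha$, which gives the first term.

The quadratic part of (3) is
$$\theta^{-1}\Big(\langle u_2\rangle_\alpha-\frac1{2w}\langle u_1^2\rangle_\alpha-\frac\alpha2\langle u_1\rangle_\alpha^2\Big).$$
The last term contains no cumulant of odd index. For odd $a,b$ with $a+b=2j+4$ and odd $i\le\min(a,b)$, put $c_i=1/(i!\,(a-i)!!\,(b-i)!!)$. Extracting the coefficient of $s^at^b$ from (4) and from $e^{\theta(s+t)^2/2}$ gives
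$$\frac{\langle h_ah_b\rangle_\alpha}{a!\,b!}=\theta^{j+2}\sum_ic_iw^i,\qquad\frac{\langle h_{a+b}\rangle_\alpha}{a!\,b!}=\theta^{j+2}\sum_ic_i.$$
Since $\theta(w-1)=1$, the ordered pair $(a,b)$ contributes
$$\tfrac12\theta^{j+1}\sum_ic_i(1-w^{i-1})\,\kappa_a\kappa_b=-\tfrac12\theta^jP_{ab}(w)\kappa_a\kappa_b.$$

Finally,
$$1+w+\dots+w^{i-2}=(i-1)\int_0^1(1-s+sw)^{i-2}\,ds.$$
This is strictly increasing in $w$ because $i-2$ is odd and positive. ∎

*Proof of Theorem 1.* For odd $a,b$,
$$2(\kappa_a\kappa_b-\kappa_a'\kappa_b')=(\kappa_a-\kappa_a')(\kappa_b+\kappa_b')+(\kappa_b-\kappa_b')(\kappa_a+\kappa_a').\tag{5}$$
This vanishes when $a+b<k+l$. So all basic monomials of weight less than $2m$ take the same value for $X$ and $Y$. Consequently the $b_j(\alpha)$ coincide for $j<m$, and Lemma 1 settles the case $m=\infty$.

If $m<\infty$, the non-basic monomials of weight $2m$ also coincide, being products of basic monomials of smaller weight. Only the terms in Lemma 2 remain. By (5) and the symmetry $P_{ab}=P_{ba}$, the difference of the sums over odd pairs is
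$$\sum_{a+b=2m+4}P_{ab}(w)(\kappa_a-\kappa_a')(\kappa_b+\kappa_b').$$
A nonzero summand requires $a\ge k$ and $b\ge l$, hence $(a,b)=(k,l)$. This proves (1).

If the second term of (1) is absent, then $p=2m+2$ and $c(\alpha)\ne0$ for all $\alpha\ne1$. If it is present, the expression in braces is strictly monotone in $w$. Since $\alpha\mapsto w$ is injective, there is at most one zero. ∎

## III. Proof of Main Theorem

The next lemma removes the assumptions on $Y$ in part (a).

**Lemma 3.** *Let $\beta>1$. If a real random variable $Y$ agrees at order $\beta$ with some $X\in\mathcal C$, then $Y$ satisfies 1) and 2).*

Its proof is deferred to the Appendix.

Part (b) rests on a special feature of Shannon entropy. For $\alpha\ne1$ the coefficient $b_j(\alpha)$ reaches the cumulant $\kappa_{2j+2}$, whereas $b_j(1)$ reaches only $\kappa_{j+2}$.

**Lemma 4.** *Fix a positive $\alpha\ne1$. There are polynomials $J_r$ of weight $r-2$, with $J_r-\kappa_r$ depending only on $\kappa_3,\dots,\kappa_{r-1}$, such that*
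$$-2\,r!\,b_{r-2}(1)=J_r^2-\Psi_r(J_3,\dots,J_{r-1}),\qquad r\ge3,\tag{6}$$
$$r!!\,\theta^{1-r/2}\,b_{r/2-1}(\alpha)=J_r-\Phi_r(J_3,\dots,J_{r-1}),\qquad r\ge4\text{ even}.\tag{7}$$
*Here $\Psi_r$ and $\Phi_r$ are polynomials over $\mathbb Q(\alpha)$ of weights $2r-4$ and $r-2$. For all large even $r$, the following coefficients are nonzero:*

- *the coefficient $\lambda_r$ of $J_3J_{r-1}$ in $\Phi_r$;*
- *the coefficient $\mu_r$ of $J_5J_{r-3}$ in $\Phi_r$;*
- *the coefficient $\nu_r$ of $J_5J_{r-2}J_{r-1}$ in $\Psi_r$.*

*Proof.* We first recall the classical fact that the coefficient of $\varepsilon^i$ in $\log(1+u)$ has degree at most $i+2$ in $x$. Since $h_r(x)=\mathbb E(x+\mathrm iG)^r$,
$$1+u=\mathbb E\exp\sum_{r\ge3}\frac{\kappa_r\varepsilon^{r-2}}{r!}(x+\mathrm iG)^r.$$
So that coefficient is a combination of joint cumulants of $(x+\mathrm iG)^{r_1},\dots,(x+\mathrm iG)^{r_q}$ with $\sum(r_j-2)=i$. By the diagram formula [11], the joint cumulant of $G^{a_1},\dots,G^{a_q}$ counts the pairings that connect $q$ groups of $a_1,\dots,a_q$ points. It vanishes unless $\sum a_j\ge2(q-1)$. The degree in $x$ is therefore at most $\sum r_j-2(q-1)=i+2$.

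Define $J_r/r!$ as the coefficient of $\varepsilon^{r-2}x^r$ in $\log(1+u)$. Its linear part is $\kappa_r/r!$, so $\kappa\mapsto J$ is an invertible triangular change of variables that preserves weights.

Differentiating (3) with the help of (2) and integrating by parts gives
$$\frac{\partial}{\partial\kappa_r}\sum_jb_j(1)\varepsilon^{2j}=-\frac{\varepsilon^{r-2}}{r!}\big\langle(1+u)\,\partial_x^r\log(1+u)\big\rangle_1=-\frac{J_r}{r!}\varepsilon^{2r-4}+O(\varepsilon^{2r-3}).$$
Thus $b_j(1)$ does not involve $\kappa_r$ for $r>j+2$, and $J_r^2+2\,r!\,b_{r-2}(1)$ does not involve $\kappa_r$. This proves (6). Formula (7) follows from Lemma 2.

The quadratic part of $\log(1+u)$ is $u_2-u_1^2/2$, and $h_ah_b-h_{a+b}$ has leading term $ab\,x^{a+b-2}$. Hence, for $a\ne b$ and $a+b=r+2$, the coefficient of $\kappa_a\kappa_b$ in $J_r$ is $-\binom r{a-1}$. As $\Phi_r$ has no linear part, its quadratic coefficients are the same in the variables $\kappa$ and $J$. For even $r\ge10$, Lemma 2 now gives
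$$\lambda_r=\frac{r(r-2)}6(1+w)-\binom r2,$$
$$\mu_r=\frac{r(r-2)(r-4)}{120}\Big(10(1+w)+(r-6)(1+w+w^2+w^3)\Big)-\binom r4.$$
These polynomials in $r$ take the value $-1$ at $r=2$ and $r=4$ respectively. So each has finitely many zeros.

For $\alpha=1$, the series (3) has no linear part. Its quadratic part is $-\sum_r\kappa_r^2\varepsilon^{2r-4}/(2\,r!)$, and its cubic part is $\langle u_1^3/6-u_1u_2\rangle_1$. Hence $\Psi_r$ starts in degree three, and its cubic coefficients are the same in both sets of variables. For $r\ge10$ the monomial $\kappa_5\kappa_{r-2}\kappa_{r-1}$ does not occur in $J_r^2$. By orthogonality it does not occur in $\langle u_1u_2\rangle_1$ either. The numbers $\langle h_ah_bh_c\rangle_1/(a!\,b!\,c!)$ have generating function $e^{xy+yz+zx}$, so
$$\nu_r=2\,r!\,\frac{\langle h_5h_{r-2}h_{r-1}\rangle_1}{5!\,(r-2)!\,(r-1)!}=\frac{2\,r!}{2!\,3!\,(r-4)!}\ne0.\qquad∎$$

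**Proof of Main Theorem.**

**Part (a).** By hypothesis or by Lemma 3, $Y$ satisfies 1) and 2). Its variance $\sigma^2$ is thus finite and positive. Lemma 1, applied to $X$ and to $(Y-\mathbb EY)/\sigma$, gives $D_\beta(n)\to-\log\sigma$. Hence $\sigma=1$ and $Y-\mathbb EY\in\mathcal C$.

Apply Theorem 1 to $X$ and $Y-\mathbb EY$. If $m$ were finite, agreement would force $c(\alpha)=c(\beta)=0$, which is impossible. So $m=\infty$, as claimed.

**Part (b).** We construct two sequences $J$ and $J'$. Write $d_r=J_r-J_r'$, $s_r=J_r+J_r'$ and $\Delta F=F(J)-F(J')$. By Lemma 4, the expansions at orders $1$ and $\alpha$ coincide exactly when
$$d_rs_r=\Delta\Psi_r\quad(r\ge3),\qquad d_r=\Delta\Phi_r\quad(r\ge4\text{ even}).\tag{8}$$
We first solve (8) with free parameters, and then choose the parameters so that both solutions come from probability laws.

*Step 1: a formal solution.* Fix an even $r_0\ge14$ such that $\lambda_r\mu_r\nu_r\ne0$ for all even $r\ge r_0$. The entries will be rational functions over $\mathbb Q(\alpha)$ of indeterminates $z,t_{r_0},t_{r_0+2},\dots$. Call such a function *regular* if it has a denominator not divisible by $z$. A regular function can be evaluated at $z=0$, giving a rational function of the $t$'s.

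In both sequences put $(J_3,J_4,J_5,J_6)=(z,0,1,0)$. Counting weights shows that, for even $r\ge r_0$,
$$\Phi_r=\lambda_rzJ_{r-1}+\Phi_r^0,\qquad\Psi_r=\gamma_rz^2J_{r-1}^2+\Lambda_rJ_{r-1}+\Psi_r^0.$$
Here $\gamma_r$ is a constant, and $\Phi_r^0,\Lambda_r,\Psi_r^0$ involve only indices at most $r-2$. At $z=0$, the only nonzero monomial of weight $1,2,3$ or $4$ is $J_5$. Consequently, at $z=0$,
$$\Phi_r^0-\mu_rJ_{r-3}\ \text{ and }\ \Lambda_r-\nu_rJ_{r-2}\ \text{ involve only indices at most }r-4.\tag{9}$$

Put $J_i=J_i'=0$ for $7\le i\le r_0-3$, and
$$J_{r_0-2}=J'_{r_0-2}=y,\qquad(d_{r_0-1},s_{r_0-1})=(1,0),\qquad(d_{r_0},s_{r_0})=(\lambda_{r_0}z,\ t_{r_0}).$$
Among the equations (8) with $r\le r_0$, only $\lambda_{r_0}zt_{r_0}=\Lambda_{r_0}$ is not automatic. Its right side is affine in $y$, with slope $\nu_{r_0}$ at $z=0$. It therefore defines a regular $y$ whose value at $z=0$ is a constant.

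For even $r\ge r_0+2$, suppose the entries up to index $r-2$ are defined. Set
$$e_r=\Delta\Phi_r^0,\qquad A_r=\tfrac12\big(\Lambda_r(J)+\Lambda_r(J')\big),$$
$$B_r=\gamma_rz^2\Delta\Psi_{r-1}+\Delta\Psi_r^0,\qquad C_r=\tfrac12\,\Delta\Lambda_r\,\Delta\Psi_{r-1}.$$
These do not involve $t_r$. The equations (8) at indices $r-1$ and $r$ are solved by
$$d_{r-1}=t_r,\quad s_{r-1}=\frac{\Delta\Psi_{r-1}}{t_r},\quad d_r=\lambda_rzt_r+e_r,\quad s_r=\frac{A_rt_r+B_r+C_r/t_r}{\lambda_rzt_r+e_r}.\tag{10}$$

*Step 2: $s_r$ has a pole in $t_r$.* We show by induction that the entries up to index $r-2$ are regular, and that $e_r$ and $A_r$ are nonzero at $z=0$.

For $r=r_0+2$, (9) gives $e_r=\mu_r$ and $A_r=\frac12\nu_rt_{r_0}+\text{const}$ at $z=0$.

If the claim holds for $r$, the entries in (10) are regular. At $z=0$, (9) gives
$$e_{r+2}=\mu_{r+2}t_r+\cdots,\qquad A_{r+2}=\frac{\nu_{r+2}}{2e_r}\Big(A_rt_r+B_r+\frac{C_r}{t_r}\Big)+\cdots,$$
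where the omitted terms do not involve $t_r$. Both expressions are nonconstant in $t_r$, which completes the induction.

The denominator of $s_r$ has a simple zero at $t_r^*=-e_r/(\lambda_rz)\ne0$. There the numerator equals
$$N_r=-\frac{A_re_r}{\lambda_rz}+B_r-\frac{\lambda_rzC_r}{e_r}.$$
The function $zN_r$ is regular and nonzero at $z=0$. Hence $N_r\ne0$, and $t_r^*$ is a simple pole of $s_r$.

*Step 3: positivity.* We give $z,t_{r_0},t_{r_0+2},\dots$ real values, one after another, that are algebraically independent over $\mathbb Q(\alpha)$. Each choice need only avoid a countable set, and every nonzero rational function above then has a finite nonzero value. First choose $z$ and $t_{r_0}$.

Let $\kappa$ correspond to $J$. For $\tau>0$, let $M_0=1,M_1,M_2,\dots$ be the formal moments associated with the cumulant sequence
$$0,\ \tfrac12,\ \tau\kappa_3,\ \tau^2\kappa_4,\ \tau^3\kappa_5,\ \dots$$
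Define $M_i'$ from $J'$ in the same way. As $\tau\to0$, the moments up to order $r_0$ tend to those of $G/\sqrt2$. Fix $\tau$ so that the Hankel matrices $(M_{a+b})$ and $(M'_{a+b})$, $0\le a,b\le r_0/2$, are positive definite.

Suppose both matrices are positive definite for $0\le a,b\le r/2-1$. Let $t_r\to t_r^*$ from the side on which $s_r\to+\infty$. By (10), $d_{r-1}$, $s_{r-1}$ and $d_r$ stay bounded. Thus $M_r,M_r'\to+\infty$, the moments of order $r-1$ stay bounded, and the earlier moments are fixed. Both Hankel matrices of the next size are therefore positive definite for all $t_r$ in some open interval. Choose $t_r$ in this interval, outside the forbidden countable set.

Hamburger's theorem states that a sequence whose Hankel matrices are all positive definite is a moment sequence. Let $X_0$ and $Y_0$ have moments $M_i$ and $M_i'$ and be independent of $G$. Then
$$X=X_0+G/\sqrt2,\qquad Y=Y_0+G/\sqrt2$$
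belong to $\mathcal C$, with cumulants $\tau^{r-2}\kappa_r$ and $\tau^{r-2}\kappa_r'$ for $r\ge3$. By (8), homogeneity and Lemma 1, they agree at orders $1$ and $\alpha$. Their third cumulants both equal $\tau z\ne0$, so $Y$ does not have the moments of $-X$. Their cumulants of order $r_0-1$ differ, so $Y$ does not have the moments of $X$.

**Part (c).** Apply Theorem 1 with $Y=G$. Then $k=l$, and $m<\infty$ because the Gaussian law is determined by its moments. If the second term of (1) is absent, only $\alpha=1$ can be a zero of $c$.

If it is present, then $m=k-2$ and $p\ge2k-2>k$. So $\kappa_r=0$ for $3\le r<k$, and (6) gives $c(1)=-\kappa_k^2/(2\,k!)\ne0$, in accordance with [4]. Again $c$ has at most one zero.

**Part (d).** Up to scale, the inverse Gaussian densities are
$$\rho_a(x)=\frac a{\sqrt{2\pi x^3}}\exp\Big(-\frac{(x-a)^2}{2x}\Big),\qquad x>0,\ a>0.$$
They have mean and variance $a$, and $\rho_a*\rho_b=\rho_{a+b}$ [12]. They are bounded and decay exponentially, so 1) and 2) hold. Substituting $x=y^2$ gives
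$$\int\rho_a^{1/3}=a^{1/3}(2\pi)^{-1/6}\cdot2\int_0^\infty e^{-(y-a/y)^2/6}\,dy.$$
The classical Cauchy–Schlömilch substitution $y\mapsto a/y$ yields
$$2\int_0^\infty e^{-(y-a/y)^2/6}\,dy=\int_0^\infty\Big(1+\frac a{y^2}\Big)e^{-(y-a/y)^2/6}\,dy=\sqrt{6\pi}.$$
For the Gaussian density of variance $a$, the integral of the cube root is $(2\pi a)^{-1/6}\sqrt{6\pi a}$, which is the same number. Replacing $a$ by $na$ and standardizing proves (d). ∎

**Remark 2.** Moment determinacy cannot be dropped from the last sentence of (a), even when the entropies are exactly equal. We use a classical device. Let $f$ be a Schwartz probability density with Fourier transform supported in $[-1,1]$, and put $f_L(x)=f(x)(1+\cos Lx)$ for $L>3$. Taking Fourier transforms gives
$$f_L^{*n}(x)=f^{*n}(x)\,(1+2^{1-n}\cos Lx).$$
For $\alpha=2,3$, the transform of $(f^{*n})^\alpha$ is supported in $[-3,3]$, so $\int(f_L^{*n})^\alpha$ does not depend on $L$. The $f_L$ have the same moments. Their characteristic functions have different moduli, so no two of them are related by translation or reflection.

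## IV. Conclusion and discussion

In the class $\mathcal C$, the way two Rényi entropies approach their Gaussian limits records every moment of the summand up to reflection, provided neither order is $1$. The reason is that the first discrepancy between two laws involves at most one even cumulant and one product of odd cumulants. The ratio of their coefficients is strictly monotone in $1/(1-\alpha)$, so they cannot cancel at two orders.

Three questions remain open here.

- We do not know whether the pairs in (b) can be chosen with exactly equal entropies, or with laws determined by their moments. Our construction gives agreement beyond all powers of $1/n$.
- When both orders are below $1$, we have not removed the assumptions on $Y$ in (a).
- We do not know which single orders characterize the Gaussian law in $\mathcal C$. Order $1$ does [4], and order $1/3$ does not.

## V. Appendix

**Proof of Lemma 3.** Let $\varphi$ be the characteristic function of $Y$, and let $f_n$ be the density of $S_n=S_n(Y)$ when it exists. By Lemma 1 and the hypothesis, there are constants $c_0>0,c_1,c_2,\dots$ such that, for each $N$,
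$$\int f_n^\beta=\sum_{j=0}^Nc_jn^{-j}+o(n^{-N})\quad\text{along a subsequence.}\tag{11}$$

*Step 1: condition 2) and finite variance.* Some $f_n$ lies in $L^1\cap L^\beta$. As in [6], the Hausdorff–Young inequality gives 2). It follows that $\sup_{|t|\ge t_0}|\varphi(t)|<1$ for each $t_0>0$, and that $\int_{|t|\ge t_0}|\varphi|^n$ decays exponentially in $n$.

If $\mathbb EY^2=\infty$, Fatou's lemma gives $(1-|\varphi(t)|^2)/t^2\to\infty$ as $t\to0$. For every $A$ we then have $|\varphi(t)|\le e^{-At^2}$ near $0$. Hence
$$\sup f_n\le\frac{\sqrt n}{2\pi}\int|\varphi|^n\to0,$$
and $\int f_n^\beta\to0$, contrary to (11). So the variance is finite. An affine change of $Y$ preserves the form of (11), and we may assume $\mathbb EY=0$ and $\mathbb EY^2=1$.

*Step 2: the size of the tail.* Suppose that 1) fails. Choose the integer $m\ge1$ with $\mathbb EY^{2m}<\infty=\mathbb EY^{2m+2}$. Put $\xi=Y/\sqrt n$ and
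$$\delta=n\,\mathbb E\min(\xi^{2m},\xi^{2m+2}),\qquad\eta=\frac{n\,\mathbb E[\xi^{2m+1};|\xi|\le1]}{(2m+1)!},\qquad L=\log\frac1\delta.$$
Dominated and monotone convergence give
$$n^{m-1}\delta\to0,\qquad n^m\delta\to\infty.\tag{12}$$
In particular $L\to\infty$, and $L\le m\log n$ for large $n$. Splitting at $|Y|=A$ and using the Cauchy–Schwarz inequality, we get
$$|\eta|\le A^{2m+1}n^{1/2-m}+\big(n^{1-m}\,\mathbb E[Y^{2m};|Y|>A]\,\delta\big)^{1/2}.$$
Since $A$ is arbitrary, (12) gives $\eta=o(n^{(1-m)/2}\delta^{1/2})$. Therefore
$$n^{-m}+\eta^2+n^{-1/2}|\eta|=o(\delta).\tag{13}$$

*Step 3: the density.* Let $\varphi_0$ be the Taylor polynomial of $\varphi$ of degree $2m$, and define $\omega$ and $\psi$ by
$$\omega(t)=n(\varphi-\varphi_0)(t/\sqrt n)=\eta(\mathrm it)^{2m+1}+\psi(t).$$
Taylor's formula, applied separately on $|\xi|\le1$ and $|\xi|>1$, gives $|\psi(t)|\le2\delta(1+|t|)^{2m+2}$. So $\omega\to0$ uniformly on $|t|\le L$. On that interval,
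$$\varphi(t/\sqrt n)^n=\varphi_0(t/\sqrt n)^n\big(1+\omega+O(|\omega|^2+|\omega|t^2/n)\big).$$
Expanding $\varphi_0(t/\sqrt n)^n$ and using (13), we obtain, for some constant $C$,
$$\varphi(t/\sqrt n)^n=e^{-t^2/2}\Big(1+\sum_{r=1}^{2m-1}n^{-r/2}\widetilde Q_r(\mathrm it)+\omega(t)+o(\delta)(1+|t|)^C\Big).$$
Each $\widetilde Q_r$ is a fixed real polynomial with the parity of $r$.

The region $|t|>L$ contributes $o(\delta)$ to the Fourier inversion integrals. Indeed, for small $t_0$ we have $|\varphi(t/\sqrt n)|^n\le e^{-t^2/4}$ on $|t|\le t_0\sqrt n$, and the rest is exponentially small in $n$. Hence, uniformly on $\mathbb R$,
$$f_n=g(1+v)+q+o(\delta),\qquad v=\sum_{r=1}^{2m-1}n^{-r/2}Q_r+\eta h_{2m+1}.\tag{14}$$
Here $Q_r$ is a fixed polynomial with the parity of $r$, and $q$ has Fourier transform $e^{-t^2/2}\psi(t)$. Thus $\sup|q|=O(\delta)$, and
$$q(x)=n\,\mathbb E\Big[g(x-\xi)-g(x)\sum_{r=0}^{2m}\frac{\xi^rh_r(x)}{r!}\Big]-\eta\,h_{2m+1}(x)g(x).$$

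*Step 4: the integral of $f_n^\beta$.* Let $\bar\xi=\xi\mathbf 1_{|\xi|\le1}$. Then
$$\mathbb Ee^{\pm\bar\xi}\le1+|\mathbb E\bar\xi|+\mathbb E\bar\xi^2\le1+2/n.$$
By Markov's inequality,
$$\mathbb P(|S_n|>L)\le n\,\mathbb P(|\xi|>1)+2e^2e^{-L}=O(\delta).$$
Since $\sup_{|x|>L}f_n\to0$ by (14), we get $\int_{|x|>L}f_n^\beta=o(\delta)$.

On $[-L,L]$ we have $v\to0$ uniformly. For bounded $a,b\ge0$,
$$|b^\beta-a^\beta-\beta a^{\beta-1}(b-a)|\le C|b-a|^{\min(\beta,2)}.$$
Apply this with $a=g(1+v)$ and $b=f_n$. As $L\delta^{\min(\beta,2)}=o(\delta)$ and $g^{\beta-1}$ is integrable,
$$\int f_n^\beta=\int_{-L}^Lg^\beta(1+v)^\beta+\beta\int g^{\beta-1}q+o(\delta).$$
By Taylor's formula, parity and (13), the first term is $\sum_{j<m}a_jn^{-j}+o(\delta)$ for some constants $a_j$.

For the second term use (4) with $t=0$ and $\theta=1/\beta-1<0$. This gives
$$\int g^{\beta-1}q=\Big(\int g^\beta\Big)\,n\,\mathbb EK(|\theta|\xi^2/2),\qquad K(y)=e^{-y}-\sum_{i=0}^m\frac{(-y)^i}{i!}.$$
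For $y>0$, the function $(-1)^{m+1}K(y)$ lies between two positive multiples of $\min(y^m,y^{m+1})$. Consequently, for all large $n$,
$$\int f_n^\beta=\sum_{j<m}a_jn^{-j}+\zeta_n,\qquad C^{-1}\delta\le|\zeta_n|\le C\delta.$$

Compare this with (11) for $N=m$. By (12), $\zeta_n=o(n^{1-m})$, so $a_j=c_j$ for $j<m$. Then $\zeta_n=O(n^{-m})$ along the subsequence, contradicting $n^m\delta\to\infty$. Hence 1) holds. ∎

## References

[1] A. R. Barron, "Entropy and the central limit theorem," *Ann. Probab.*, vol. 14, pp. 336–342, 1986.

[2] S. Artstein, K. Ball, F. Barthe and A. Naor, "On the rate of convergence in the entropic central limit theorem," *Probab. Theory Relat. Fields*, vol. 129, pp. 381–390, 2004.

[3] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probab. Theory Relat. Fields*, vol. 129, pp. 391–409, 2004.

[4] S. G. Bobkov, G. P. Chistyakov and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, pp. 2479–2512, 2013.

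[5] H. Cui, J. Sun and Y. Ding, "The rates of convergence for generalized entropy of the normalized sums of IID random variables," arXiv:1106.3381.

[6] S. G. Bobkov and A. Marsiglietti, "Asymptotic behavior of Rényi entropy in the central limit theorem," arXiv:1802.10212.

[7] J. Li, A. Marsiglietti and J. Melbourne, "Further investigations of Rényi entropy power inequalities and an entropic characterization of s-concave densities," arXiv:1901.10616.

[8] Y. Colin de Verdière and V. Guillemin, "A semi-classical inverse problem I: Taylor expansions," arXiv:0802.1605.

[9] M. J. Larsen, "Can one hear the shape of a random walk?" arXiv:2412.19762.

[10] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[11] V. P. Leonov and A. N. Shiryaev, "On a method of calculation of semi-invariants," *Theory Probab. Appl.*, vol. 4, pp. 319–329, 1959.

[12] M. C. K. Tweedie, "Statistical properties of inverse Gaussian distributions. I," *Ann. Math. Statist.*, vol. 28, pp. 362–377, 1957.
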